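# The critical separation for trimmed clustering of contaminated grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract** The Trimmed Determinant Criterion (TDC) of Gallegos and Ritter protects the cluster means from gross outliers on data sets with a separation property. We prove their theorem for a larger class of data sets in dimension $d\ge2$ and show that the new condition is sharp in the following sense. Consider large samples from $g$ normal populations with a common covariance matrix, each weight exceeding the sum of the trimming and contamination rates. We determine, up to a factor independent of $d$, the Mahalanobis separation below which the means break down and above which they do not. It is explicit and grows exponentially with $d$. We finally give an affine equivariant variant of the criterion which, for trimming rates below $1/(g+1)$, needs only a separation independent of $d$. No efficient algorithm is claimed for it.

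**AMS subject classifications** Primary 62H30, secondary 62F35

**Key words and phrases** trimmed clustering; HDBT constraints; restricted breakdown point; separation threshold; affine equivariance.

## 1 Introduction

### 1.1 Background

Trimming alone does not make cluster means robust. A criterion may merge two groups and spend the freed cluster on outliers, however remote they are; see García-Escudero and Gordaliza [10] and Hennig [12]. Gallegos and Ritter [7] therefore introduced the breakdown point restricted to a class of well-separated data sets. In [8] they treated the heteroscedastic normal model under the HDBT constraints of Hathaway [11],
$$V_j\succeq cV_\ell\quad\text{for all } j,\ell,\qquad 0<c\le1. \tag{1}$$
Their main result, Theorem 4.5 of [8], concerns the TDC with $g$ clusters and $t$ out of $n$ points discarded. Its means have the restricted breakdown point $(t+1)/n$ on data sets that consist of $g$ well-separated classes of more than $2t$ points each.

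Their separation property requires a squared Mahalanobis distance of the order of $c^{-2d}$ times a ratio of determinants. It is only a sufficient condition. For $g\ge3$ it involves distances between single observations, so that large samples from normal populations violate it (Remark 4.4).

Ritter [14] gives an account of this theory, and Ruwet et al. [17] carry it over to TCLUST. Coretto and Hennig [5] and Brécheteau et al. [4] prove data-dependent breakdown bounds for other methods. To our knowledge, none of these works determines how much separation the TDC needs.

Two other lines of work bear on this question. For a single population, determinant-based estimators are known to suffer from concentrated outliers in high dimension, and projection estimators to suffer less [1, 13, 15]. For normal mixtures, sum-of-squares algorithms achieve robust, affine invariant clustering at a separation independent of the dimension, provided that the contamination is small compared with the weights [2, 3, 6].

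### 1.2 Outline

Sect. 2 estimates what the TDC gains from outliers and what it loses by merging classes. In Sect. 3 we derive a weaker separation property and prove the theorem of [8] under it.

Sect. 4 contains our main result, Theorem 4.2. Let the trimming rate be $\alpha$, let a fraction $\varepsilon\le\alpha$ of the data be replaced, and put $\eta=\varepsilon/(1-\alpha)$. For large samples from normal populations with a common covariance matrix and weights above $\alpha+\varepsilon$, the critical Mahalanobis distance $\Delta_*$ between the means is given, up to a factor independent of $d$, by
$$\Delta_*^2=(1-\eta)^{-d}\,c^{-\eta d}\,e^{\omega_d}.$$
Here $\omega_d=O(\sqrt d)$ is an explicit function of $\chi^2_d$-quantiles. Thus the true power of $c$ is $c^{-\eta d}$, not $c^{-2d}$. With the values $d=15$, $\alpha=0.1$, $c=1/158$ of the archeometric study in [8], and with $\varepsilon=\alpha$, these powers are about $4600$ and $10^{66}$.

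Above the threshold we also bound the number of misclassified points. The positive results extend to unequal covariance matrices that satisfy (1), at the price of an explicit factor. Necessity is proved for equal ones only.

In Sect. 5 we replace the determinant with a largest relative eigenvalue. This removes the dimension from the separation condition. All results concern global optima.

### 1.3 Notation

Throughout, $g\ge2$, $d\ge2$, $r<n$, and $t=n-r$. The data set $D\subseteq\mathbb R^d$ has $n$ points. All data sets, including modified ones, are in general position. We write $\bar x(C)$, $W(C)$, and $S(C)=W(C)/\#C$ for the mean, the SSP matrix, and the scatter matrix of a set $C$. They are zero if $C$ is empty.

A *configuration* $\mathcal C$ is a finite family of disjoint sets, its cells, and $W(\mathcal C)$ is the sum of their SSP matrices. An *assignment* $\mathbf l$ is a configuration of $g$ clusters, possibly empty, with $r$ data points in all. For a partition $\mathcal P=(P_1,\dots,P_g)$ of $D$, the trace of $\mathcal P$ in $R\subseteq D$ is $R\cap\mathcal P$. If $\mathcal T=(T_h)$ partitions a subset of $D$, then $\mathcal T\sqcap\mathcal P$ has the cells $T_h\cap P_j$.

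An *$m$-modification* of $D$ keeps a set $D'$ of $n-m$ *originals* and replaces the other points arbitrarily. The breakdown point $\beta_{\rm mean}(D)$ is the least $m/n$ such that the means of the optimal assignments are unbounded over all $m$-modifications. No result below depends on how ties are broken.

A *lump at $y$* is a set of replacements within distance one of $y$. If all replacements form such a lump and one of them is retained, then some cluster mean has norm at least $\|y\|/r-{\rm const}(D)$. A lump of $t+1$ points cannot be discarded entirely, so that always
$$\beta_{\rm mean}(D)\le (t+1)/n. \tag{2}$$

## 2 Criterion and basic estimates

Let $\mathcal V_c$ denote the tuples of positive-definite matrices that satisfy (1). For a configuration $\mathcal C=(C_h)$ of $s$ points with $W(\mathcal C)\succ0$, define $G(\mathcal C)$ by
$$\ln G(\mathcal C)+d=\inf_{(V_h)\in\mathcal V_c}\ \frac1s\sum_h\big(\#C_h\ln\det V_h+\operatorname{tr}V_h^{-1}W(C_h)\big). \tag{3}$$
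Empty cells do not affect $G$. Up to constants, the criterion of [8] is
$$\text{(TDC)}\qquad Q(\mathbf l)=2\mathrm H(\mathbf l)+\ln G(\mathbf l),$$
to be minimized. Here $\mathrm H(\mathbf l)\in[0,\ln g]$ is the entropy of the cluster proportions. The gain from outliers will be measured by the increasing function
$$\varphi(x)=-\ln(1-x)-x\ln c,\qquad 0\le x<1.$$

### 2.1 Lemma

Let $\mathcal C$ be as above.

(a) We have $c^d\det\big(W(\mathcal C)/s\big)\le G(\mathcal C)\le\det\big(W(\mathcal C)/s\big)$. Moreover, $\ln G(\mathcal C)\ge\sum_h\frac{\#C_h}{s}\ln\det S(C_h)$ if these scatter matrices are regular.

(b) If $\mathcal T$ arises from $\mathcal C$ by deleting $k$ points and $W(\mathcal T)\succ0$, then $G(\mathcal C)\ge e^{-d\varphi(k/s)}G(\mathcal T)$.

(c) If the deleted points in (b) form a cell $Y$ of $\mathcal C$, then
$$\ln G(\mathcal C)\le\ln\det\frac{W(\mathcal T)}{s-k}-d\varphi(k/s)+\frac1c\operatorname{tr}W(\mathcal T)^{-1}W(Y).$$

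**Proof.** (a) For $A\succ0$, the minimum of $\ln\det V+\operatorname{tr}V^{-1}A$ is $\ln\det A+d$, attained at $V=A$. Equal matrices $V_h$ give the upper bound, and dropping the constraints gives the last claim. If $V_1$ has the smallest determinant, the average in (3) is at least $\ln\det V_1+c\operatorname{tr}V_1^{-1}W(\mathcal C)/s$. This gives the lower bound.

(b) Let $(V_h)\in\mathcal V_c$ and put $L=\frac1{s-k}\sum_h\#T_h\ln\det V_h$. By (1), every $\ln\det V_h$ is at least $L+d\ln c$. Since $W(C_h)\succeq W(T_h)$, the average in (3) is at least
$$L+\frac ks\,d\ln c+\frac1s\sum_h\operatorname{tr}V_h^{-1}W(T_h).$$
The substitution $V_h=(1-k/s)U_h$ turns this into the average for $\mathcal T$ at $(U_h)\in\mathcal V_c$, minus $d\varphi(k/s)$.

(c) Use $V=W(\mathcal T)/s$ for the cells of $\mathcal T$ and $cV$ for $Y$. □

Now let $\mathcal P$ be a partition of $D$, and let $\mathcal T$ partition a subset of $D$ with $W(\mathcal T\sqcap\mathcal P)\succ0$. We measure the extent to which $\mathcal T$ merges classes by the Lawley–Hotelling trace
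$$\tau(\mathcal T)=\operatorname{tr}W(\mathcal T\sqcap\mathcal P)^{-1}B,\qquad B=W(\mathcal T)-W(\mathcal T\sqcap\mathcal P).$$
The next lemma compares $\mathcal T$ with its refinement at the cost of a single factor $c$.

### 2.2 Lemma

We have $G(\mathcal T)\ge\big(1+c\,\tau(\mathcal T)\big)\,G(\mathcal T\sqcap\mathcal P)$.

**Proof.** The claim is affine invariant, so assume $W(\mathcal T\sqcap\mathcal P)=I_d$. Put $W_h=\sum_jW(T_h\cap P_j)$ and $B_h=W(T_h)-W_h\succeq0$. Then $\sum_hW_h=I_d$ and $\sum_h\operatorname{tr}B_h=\tau$.

Let $(V_h)\in\mathcal V_c$. Let $\lambda$ be the largest eigenvalue of any $V_h$, with unit eigenvector $a$. Then $V_h^{-1}\succeq I_d/\lambda$ and, by (1), $a^{\rm T}V_ha\ge c\lambda$ for all $h$. Define
$$U_h^{-1}=V_h^{-1}+\frac\tau\lambda\,aa^{\rm T}.$$
Adding the same positive semi-definite matrix to all inverses preserves (1), so $(U_h)\in\mathcal V_c$. Furthermore,
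$$\ln\det U_h=\ln\det V_h-\ln\Big(1+\frac\tau\lambda a^{\rm T}V_ha\Big)\le\ln\det V_h-\ln(1+c\tau),$$
$$\sum_h\operatorname{tr}U_h^{-1}W_h=\sum_h\operatorname{tr}V_h^{-1}W_h+\frac\tau\lambda\le\sum_h\operatorname{tr}V_h^{-1}(W_h+B_h).$$
Use $U_h$ for all cells $T_h\cap P_j$ in (3) and take the infimum over $(V_h)$. □

## 3 Restricted breakdown point of the sample means

Let $m\le t$ and $r-m\ge gd+1$. Let $D'\subseteq D$ have $n-m$ points, and let $\mathcal T$ partition a set $T\subseteq D'$ of $r-k$ points, $0\le k\le m$. If $W(\mathcal T\sqcap\mathcal P)\succ0$, we put
$$\Xi(D',\mathcal T)=g^2\,e^{d\varphi(k/r)}\ \frac{\min_{R\subseteq D',\,\#R=r}G(R\cap\mathcal P)}{G(\mathcal T\sqcap\mathcal P)}.$$
As in [7, 8], we compare an optimal assignment with the natural partition.

### 3.1 Proposition

Let $\mathbf l$ be optimal for an $m$-modification with originals $D'$, and let $\mathcal T$ be the trace of $\mathbf l$ in $D'$. If $W(\mathcal T\sqcap\mathcal P)\succ0$, then
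$$1+c\,\tau(\mathcal T)\le e^{-2\mathrm H(\mathbf l)}\,\Xi(D',\mathcal T).$$

**Proof.** Let $\mathbf l$ retain $k$ replacements. For each $r$-element set $R\subseteq D'$, optimality and Lemmas 2.1(b) and 2.2 give
$$g^2G(R\cap\mathcal P)\ge e^{2\mathrm H(\mathbf l)}G(\mathbf l)\ge e^{2\mathrm H(\mathbf l)-d\varphi(k/r)}\big(1+c\,\tau(\mathcal T)\big)G(\mathcal T\sqcap\mathcal P).\qquad\square$$

### 3.2 The separation property

Let $1\le m\le t$ and $r-m\ge(g-1)gd+1$. The class $\mathcal K_{m,c}$ consists of the data sets $D$ with a partition $\mathcal P$ in $g$ classes such that
$$1+c\,\tau(\mathcal T)\ge\Xi(D',\mathcal T) \tag{4}$$
for all $D'$ as above, all $T\subseteq D'$ with $r-m\le\#T<r$, and all partitions $\mathcal T$ of $T$ in $g-1$ clusters. The matrix $W(\mathcal T\sqcap\mathcal P)$ is regular here, since some cell has $d+1$ points.

For comparison, we recall the class $\mathcal L_{u,\varrho,c}$ of [8, Sect. 4.3]. Let $u\le n/g$, $0<\varrho<1$, and
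$$q=\max\Big\{2r-n,\ (g-1)gd+1,\ \frac{n-u}{1-\varrho}\Big\}\le r-1.$$
A data set belongs to $\mathcal L_{u,\varrho,c}$ if it has a partition $\mathcal P$ in $g$ classes of size at least $u$ such that
$$1+\kappa_\varrho\,\delta(\mathcal T)^2\ge g^2c^{-2d}\,\frac{\max_{T\subseteq R\subseteq D,\,\#R=r}\det W(R\cap\mathcal P)}{\det W(\mathcal T\sqcap\mathcal P)} \tag{5}$$
for all $T\subseteq D$ with $q\le\#T<r$ and all partitions $\mathcal T$ of $T$ in $g-1$ clusters. Here $\kappa_\varrho=\varrho(1-\varrho)$ for $g=2$ and $\kappa_\varrho=\varrho/2$ otherwise. The number $\delta(\mathcal T)$ is the least distance between the means of two non-empty cells $T_h\cap P_j$ and $T_h\cap P_\ell$ in the Mahalanobis metric of $W(\mathcal T\sqcap\mathcal P)/\#T$.

Gallegos and Ritter show that the means withstand $r-\lceil q\rceil$ replacements on this class. In their Theorem 4.5(c) this number is $t$.

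### 3.3 Theorem (TDC: restricted breakdown point of the sample means)

(a) Let $D\in\mathcal K_{m,c}$. For every $m$-modification, each non-empty cluster of an optimal assignment contains an original, and all retained points lie in a ball that depends only on $D$. In particular, $\beta_{\rm mean}(D)\ge(m+1)/n$.

(b) If $D\in\mathcal K_{t,c}$, then $\beta_{\rm mean}(D)=(t+1)/n$.

(c) For $m=r-\lceil q\rceil$ we have $\mathcal L_{u,\varrho,c}\subseteq\mathcal K_{m,c}$. This remains true if $c^{-2d}$ in (5) is lowered to $c^{-d-1-dm/r}$.

**Proof.** (a) Let $\mathbf l$ be optimal and assume that a non-empty cluster contains no original. The retained originals then number between $r-m$ and $r-1$, and they occupy at most $g-1$ clusters. Also $\mathrm H(\mathbf l)>0$. Proposition 3.1 now contradicts (4).

Next, Lemma 2.1(a) and optimality give, for any $r$-element set $R\subseteq D'$,
$$c^d\det\big(W(\mathbf l)/r\big)\le G(\mathbf l)\le g^2G(R\cap\mathcal P)\le g^2\det\big(W(D)/r\big).$$
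Some cluster contains $d+1$ originals. By general position, the eigenvalues of $W(\mathbf l)$ are bounded below by a positive number that depends only on $D$. Hence they are bounded above, too, and so are the diameters of the clusters. Claim (a) follows, and (b) follows from (a) and (2).

(c) The definition of $q$ gives $1\le m\le t$ and $r-m\ge(g-1)gd+1$. The proof of [8, Lemma 4.4] shows, from the class sizes alone, that $\tau(\mathcal T)\ge\kappa_\varrho\delta(\mathcal T)^2$. The left side of (4) is therefore at least $c$ times that of (5). Choose $R$ with $T\subseteq R\subseteq D'$. By Lemma 2.1(a),
$$\Xi(D',\mathcal T)\le g^2c^{-d-dk/r}\,\frac{\det W(R\cap\mathcal P)}{\det W(\mathcal T\sqcap\mathcal P)}.$$
So (5) with the factor $c^{-d-1-dm/r}$ implies (4). Finally, $m\le r-(n-u)\le r/2$ and $d\ge2$ give $d+1+dm/r\le2d$. □

## 4 Critical separation of normal populations

Let $D$ consist of the first $n$ terms of an i.i.d. sequence from $\sum_{j=1}^g\pi_jN_{\mu_j,\Sigma_j}$ with all $\pi_j>0$. Let $P_j$ be the set of observations from population $j$. For $x\in P_j$ put
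$$\xi(x)=(x-\mu_j)^{\rm T}\Sigma_j^{-1}(x-\mu_j),\qquad\psi(x)=\xi(x)+\ln\det\Sigma_j-d.$$
The values $\xi(x)$ are i.i.d. $\chi_d^2$. We write $\bar\xi(T)$ and $\bar\psi(T)$ for averages over $T$. "Eventually" means almost surely for all sufficiently large $n$, the model being fixed.

The following lemma shows that $\ln G$ is a plain average, up to an error independent of the dimension.

### 4.1 Lemma

Let $p>0$ and $C_0=1+2\ln(2g^2)$. Eventually the following statements hold.

(a) $\sum_{x\in P_j}(x-\mu_j)(x-\mu_j)^{\rm T}\preceq2\pi_jn\Sigma_j$ for all $j$.

(b) $W(U)\succeq\frac13p^3n\Sigma_j$ for all $U\subseteq P_j$ with $\#U\ge pn$.

(c) $\ln G(\mathcal T\sqcap\mathcal P)\ge\bar\psi(T)-C_0$ for all $T\subseteq D$ with $\#T\ge n/2$ and all partitions $\mathcal T$ of $T$ in at most $g$ clusters.

(d) If $(\Sigma_j)\in\mathcal V_c$, then $\ln G(R\cap\mathcal P)\le\bar\psi(R)$ for all $R\subseteq D$ with $\#R>gd$.

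**Proof.** Part (a) is the law of large numbers. For (d), put $V_j=\Sigma_j$ in (3).

Fix an outcome for which $\#P_j/n\to\pi_j$ and Lemma A.2 holds for each standardized population. If (b) failed infinitely often, a subsequence of the standardized scatter matrices would have a limit with an eigenvalue at most $p^2/3$. This contradicts Lemma A.2.

Assume that (c) fails infinitely often. Pass to a subsequence along which the relative size $\#U_i/n$ of each of the at most $g^2$ cells $U_i$ has a limit $p_i$. Assume also that the moments of the cells with $p_i>0$ converge as in Lemma A.2. Then $p_*=\sum_ip_i\ge1/2$.

Delete the cells with $p_i=0$. By Lemma 2.1(b) this raises $\ln G$ by at most $o(1)$, and by Lemma A.2 it changes $\bar\psi$ by $o(1)$. For the other cells, Lemma A.2 gives
$$\ln\det S(U_i)\ge\bar\psi(U_i)-2\ln(1/p_i)-o(1).$$
By Lemma 2.1(a) and Jensen's inequality,
$$\ln G(\mathcal T\sqcap\mathcal P)-\bar\psi(T)\ge-2\sum_{p_i>0}\frac{p_i}{p_*}\ln\frac1{p_i}-o(1)\ge-2\ln(2g^2)-o(1),$$
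a contradiction. □

Now let $0<\varepsilon\le\alpha<1/2$, $t=\lfloor\alpha n\rfloor$, $m=\lfloor\varepsilon n\rfloor$, and $\eta=\varepsilon/(1-\alpha)$. Let $\chi(a,b)$ be the average of the $\chi_d^2$-quantile function over $[a,b]$, and put
$$\omega_d=\eta\,\big\{\chi(1-\alpha,\,1-\alpha+\varepsilon)-\chi(0,\,1-\alpha-\varepsilon)\big\},\qquad\Delta_*^2=e^{d\varphi(\eta)+\omega_d}.$$
The Cauchy–Schwarz inequality gives $|\chi(a,b)-d|\le\sqrt{2d/(b-a)}$, so that $0\le\omega_d=O(\sqrt d)$.

Let $\xi_{(1)}\le\dots\le\xi_{(n)}$ be the ordered values of $\xi$, and let $\xi_0$ be the mean of the $r-m$ smallest. Empirical quantile functions of integrable variables converge almost surely in $L^1$. Hence
$$\omega_{d,n}=\frac1r\sum_{i=r+1}^{r+m}(\xi_{(i)}-\xi_0)\longrightarrow\omega_d\quad\text{a.s.} \tag{6}$$
Finally, let $\Delta$ be the least distance between two of the means $\mu_j$ in the Mahalanobis metric of $\Sigma_1$.

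### 4.2 Theorem (TDC: critical separation)

Assume $\gamma=\min_j\pi_j-\alpha-\varepsilon>0$. There is a constant $C$, depending only on $g$, $c$, and $\gamma$, such that the following holds eventually in every dimension $d\ge2$.

(a) Let $(\Sigma_j)\in\mathcal V_c$ and $v=\max_{j,\ell}\det\Sigma_j/\det\Sigma_\ell$. If $\Delta^2\ge Cv^\eta\Delta_*^2$, then $D\in\mathcal K_{m,c}$ and $\beta_{\rm mean}(D)\ge(m+1)/n$. Moreover, for every $m$-modification, the clusters of each optimal assignment can be numbered so that at most
$$Cv^\eta(\Delta_*/\Delta)^2\,n$$
retained originals lie in a cluster other than that of their population.

(b) If $\Sigma_1=\dots=\Sigma_g$ and $C(1+\Delta^2)\le\Delta_*^2$, then $\beta_{\rm mean}(D)\le m/n$.

For a common covariance matrix we have $v=1$, so the two conditions match up to the constant.

**Proof.** Assume $\Sigma_1=I_d$. The constants $C_i$ below depend only on $g$, $c$, and $\gamma$. Eventually, every set $T\subseteq D$ of at least $r-m$ points has $\#T\ge n/2$ and contains at least $b=\gamma n/2$ points of each $P_j$.

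(a) Put $\Delta_1^2=v^\eta\Delta_*^2\ge1$. Let $D'\subseteq D$ have $n-m$ points, let $T\subseteq D'$ have $r-k$ points with $0\le k\le m$, and let $\mathcal T$ partition $T$ in at most $g$ clusters. We proceed in three steps, all estimates being uniform in these choices.

(α) *$\Xi(D',\mathcal T)\le C_1\Delta_1^2$ with $C_1=g^2e^{C_0+1}$:*

Obtain $R$ by adding to $T$ the $k$ points of $D'\setminus T$ with the smallest $\xi$. The remaining $t-m$ points of $D'$ have values no smaller than these. So the $i$th largest added value is at most $\xi_{(r+m+1-i)}$. Since $\bar\xi(T)\ge\xi_0$ and all terms in (6) are non-negative,
$$\bar\psi(R)-\bar\psi(T)=\frac1r\sum_{x\in R\setminus T}\big(\psi(x)-\bar\psi(T)\big)\le\omega_{d,n}+\frac mr\ln v.$$
The claim follows from Lemma 4.1(c),(d), from (6), and from $\varphi(k/r)\le\varphi(m/r)\to\varphi(\eta)$.

(β) *With $a_{hj}=\#(T_h\cap P_j)$ we have $E=\sum_{h,j}a_{hj}\|\bar x(T_h)-\mu_j\|^2\le\frac{4n}c\big(\tau(\mathcal T)+g\big)$:*

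Write $z_{hj}=\bar x(T_h\cap P_j)$. Since $\Sigma_j\preceq I_d/c$, Lemma 4.1(a) gives $W(\mathcal T\sqcap\mathcal P)\preceq(2n/c)I_d$. Therefore
$$\sum_{h,j}a_{hj}\|\bar x(T_h)-z_{hj}\|^2=\operatorname{tr}B\le\frac{2n}c\,\tau(\mathcal T).$$
The same lemma, applied in the direction of $z_{hj}-\mu_j$, gives
$$a_{hj}\|z_{hj}-\mu_j\|^2\le2\pi_jn/c. \tag{7}$$
These terms sum to at most $2gn/c$. Now use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.

(γ) *If $1+c\,\tau(\mathcal T)\le C_1\Delta_1^2$, then $\mathcal T$ has $g$ non-empty clusters and, suitably numbered, misplaces at most $C(\Delta_1/\Delta)^2n$ points:*

By (β), $E\le C_2n\Delta_1^2$ with $C_2=4(C_1/c+g)/c$. If $C>8C_2/\gamma$, then $E<b\Delta^2/4$, and Lemma A.1 proves the claim.

By (α) and (γ), every partition $\mathcal T$ in $g-1$ clusters satisfies (4). So $D\in\mathcal K_{m,c}$, and Theorem 3.3(a) applies. By Proposition 3.1 and (α), the trace of an optimal assignment satisfies the hypothesis of (γ). This proves Part (a).

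(b) Let $T$ consist of the $r-m$ points with the smallest $\xi$. Replace the next $m$ points, those of ranks $r-m+1,\dots,r$, with a lump $Y$ at $y$.

(δ) *Every assignment $\mathbf l$ that retains only originals has $Q(\mathbf l)\ge\bar\psi(T)+\omega_d-C_0-1$:*

The $r$ smallest values of $\xi$ among the originals have the mean $\bar\xi(T)+\omega_{d,n}$. Lemma 2.2 gives $Q(\mathbf l)\ge\ln G(\mathbf l\sqcap\mathcal P)$. Now apply Lemma 4.1(c) and (6).

(ε) *If the diameter of $Y$ is small enough then, for all $y$, some assignment $\mathbf l_1$ has*
$$Q(\mathbf l_1)\le\bar\psi(T)+\ln\big(g^2C_3(1+\Delta^2)\big)-d\varphi(\eta)+1:$$

Obtain $\mathcal T$ from $T\cap\mathcal P$ by merging the cells of two populations at distance $\Delta$. Let $\mathbf l_1$ consist of $\mathcal T$ and the cluster $Y$. We have $W(\mathcal T)=W(T\cap\mathcal P)+azz^{\rm T}$, where $a\le n$ and $z$ is the difference of the two cell means. The argument for (7), with $\Sigma_j=I_d$, shows $\|z\|\le\Delta+4/\sqrt\gamma$. Lemma 4.1(b) shows $W(T\cap\mathcal P)\succeq(\gamma^3n/24)I_d$. Hence
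$$\det W(\mathcal T)\le C_3(1+\Delta^2)\det W(T\cap\mathcal P).$$
From $\ln\det A\le\operatorname{tr}A-d$ we get $\ln\det\big(W(T\cap\mathcal P)/\#T\big)\le\bar\psi(T)$. The claim now follows from Lemma 2.1(c).

If $C>g^2C_3e^{C_0+2}$, the bound in (ε) is smaller than that in (δ). Every optimal assignment then retains a point of $Y$, and some mean diverges as $\|y\|\to\infty$. □

In high dimension, the breakdown point therefore has a closed form.

### 4.3 Corollary

Fix $g$, $c$, the weights $\pi_j$, and $0<\alpha<1/2$. For each $d$ take populations with a common covariance matrix and separation $\Delta_d$, and assume $d^{-1}\ln(1+\Delta_d^2)\to\lambda\in[0,\infty]$. Then, almost surely, both $\liminf_n\beta_{\rm mean}(D)$ and $\limsup_n\beta_{\rm mean}(D)$ converge as $d\to\infty$ to
$$\beta_0=\min\Big\{\alpha,\ \big(\min_j\pi_j-\alpha\big)^+,\ (1-\alpha)\varphi^{-1}(\lambda)\Big\},$$
where $\varphi^{-1}(\infty)=1$. In particular, the limit is zero if the separation grows subexponentially.

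**Proof.** If $0<\varepsilon<\beta_0$, then Theorem 4.2(a) applies for large $d$, since $\omega_d=o(d)$. In view of (2), it remains to prove breakdown for large $d$ when $\beta_0<\varepsilon<\alpha$ and $\alpha+\varepsilon\ne\min_j\pi_j$.

If $\alpha+\varepsilon<\min_j\pi_j$, then $\varphi(\eta)>\lambda$ and Theorem 4.2(b) applies.

Otherwise some class, say $P_1$, eventually has at most $t+m$ points. Replace $m$ points, as many as possible from $P_1$, with a narrow lump $Y$. There remains a set $T$ of $r-m$ originals outside $P_1$. By Lemma 2.1(c), the assignment formed by $T\cap\mathcal P$ and $Y$ has
$$Q\le\bar\psi(T)+2\ln g-d\varphi(\eta)+1.$$
As in (δ), an assignment of a set $R$ of originals has $Q\ge\bar\psi(R)-C_0$. With $\Sigma_j=I_d$, the Cauchy–Schwarz inequality bounds $|\bar\psi(T)|$ and $|\bar\psi(R)|$ eventually by $\sqrt{3d/(1-2\alpha)}$. So for large $d$ every optimal assignment retains a point of $Y$. □

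### 4.4 Remark

For $g\ge3$, the partition by populations eventually violates (5), whatever the value of $\Delta$. Indeed, let $x\in P_1$ and $x'\in P_2$ be a closest pair. Take $T_1=\{x,x'\}$ and let $T_2$ consist of $r-3$ further points. Since $\|x-x'\|\to0$, Lemma 4.1(b) gives $\delta(\mathcal T)\to0$. But the right side of (5) is at least $g^2$.

## 5 A criterion with dimension-free separation

The exponential in Theorem 4.2 arises because a lump gains in all $d$ directions, whereas a merger is penalized in only one. This suggests judging an assignment by its worst direction, in the spirit of the projection estimates of Maronna, Stahel, and Yohai [13].

Assume
$$r\ge g(t+1)\quad\text{and}\quad r-t\ge gd+1. \tag{8}$$
Both conditions follow from the hypotheses of [8, Theorem 4.5(c)]. Let $\Lambda$ be the set of assignments whose clusters all have more than $t$ points. We minimize over $\Lambda$ the *Trimmed Eigenvalue Criterion*
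$$\text{(TEC)}\qquad\Theta(\mathbf l)=\max_{\mathbf l'\in\Lambda}\lambda_{\max}\big(W(\mathbf l')^{-1}W(\mathbf l)\big).$$
It is affine invariant and does not involve $c$. We do not offer an efficient algorithm for it.

Let $0\le m\le t$, and let $\mathcal P$ be a partition of $D$ in $g$ classes. Denote by $\|\cdot\|_{\mathcal P}$ the Mahalanobis norm of $W(\mathcal P)/n$, and by $\Delta_{\mathcal P}$ the least distance between two class means in this norm. Let $\Gamma$ be the least number such that
$$W(\mathcal P)\preceq\Gamma\,W(\mathcal T\sqcap\mathcal P)$$
for all partitions $\mathcal T$ in $g$ clusters of all $(r-m)$-element subsets of $D$. We assume $\Gamma<\infty$. This eigenvalue takes the place of the determinant ratio in (5). Its role is that of anti-concentration in [3, 6].

Part (a) of the next theorem rests on the size constraints, a device taken from [9, 16]. The substance is Part (b), which makes no distributional assumption.

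### 5.1 Theorem (TEC: breakdown point and recovery of the classes)

Assume (8).

(a) The means of the TEC have the breakdown point $(t+1)/n$ at every data set.

(b) Let all classes of $\mathcal P$ have size at least $u>t+m$. Put $b=u-t-m$ and $\theta=1+\sqrt\Gamma$, and assume
$$\Delta_{\mathcal P}^2\ge16\,g\,\theta^2\,n/b. \tag{9}$$
Then, for every $m$-modification, the clusters $C_j$ of each TEC-optimal assignment can be numbered so that the number $w$ of retained originals in a wrong cluster and the cluster means satisfy
$$w\le\frac{8g\theta^2n}{\Delta_{\mathcal P}^2},\qquad\|\bar x(C_j)-\bar x(P_j)\|_{\mathcal P}^2\le\frac{2\theta^2n\,(t+m+w)}{b\,u}.$$

**Proof.** If $\mathbf l$ is optimal, then for every $\mathbf l_0\in\Lambda$
$$W(\mathbf l)\preceq\Theta(\mathbf l)W(\mathbf l_0)\preceq\Theta(\mathbf l_0)W(\mathbf l_0). \tag{10}$$

(a) Given a $t$-modification, let $\mathbf l_0\in\Lambda$ retain the $r$ originals. Then $W(\mathbf l_0)\preceq W(D)$. Every $\mathbf l'\in\Lambda$ has a cluster with $d+1$ originals, so $W(\mathbf l')$ is bounded below in terms of $D$. By (10), $W(\mathbf l)$ is bounded above in terms of $D$. Each cluster contains an original, so the means are bounded. Now use (2).

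(b) Assume $W(\mathcal P)=nI_d$ and write $\mu_j=\bar x(P_j)$.

(α) *$W(\mathbf l)\preceq\Gamma nI_d$:*

Each class keeps more than $t$ originals. By (8) there is a set $R$ of $r$ originals with $\mathbf l_0=R\cap\mathcal P\in\Lambda$. Plainly $W(\mathbf l_0)\preceq nI_d$. Every $\mathbf l'\in\Lambda$ retains at least $r-m$ originals, so $W(\mathbf l')\succeq(n/\Gamma)I_d$. Hence $\Theta(\mathbf l_0)\le\Gamma$, and (10) proves the claim.

(β) *The bound on $w$:*

Let $a_{hj}$ count the originals of $P_j$ in $C_h$, so that $\sum_ha_{hj}\ge b$. Put
$$N=\sum_{h,j}a_{hj}\big(\bar x(C_h)-\mu_j\big)\big(\bar x(C_h)-\mu_j\big)^{\rm T}.$$
For each retained original $x$, write $\bar x(C_h)-\mu_j=(\bar x(C_h)-x)+(x-\mu_j)$. Minkowski's inequality in each direction and (α) give $N\preceq\theta^2nI_d$. The rank of $N$ is below $2g$, so $\operatorname{tr}N\le2g\theta^2n\le b\Delta_{\mathcal P}^2/8$. Lemma A.1 yields the bound on $w$. In particular, $w\le b/2$.

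(γ) *The bound on the means:*

Let $A\subseteq F$ be finite sets with $\#A\ge a>0$ and $\#(F\setminus A)\le s$. Decomposing $W(F)$ along $A$ and $F\setminus A$ shows
$$\|\bar x(A)-\bar x(F)\|^2\le\lambda_{\max}\big(W(F)\big)\,\frac{s}{a(a+s)}.$$
Let $A$ be the set of originals of $P_j$ in $C_j$. For both $F=P_j$ and $F=C_j$ we may take $a=b-w\ge b/2$ and $s=t+m+w$, so that $a+s=u$. The two largest eigenvalues are at most $n$ and $\Gamma n$, respectively. The triangle inequality finishes the proof. □

### 5.2 Corollary

Consider the model of Sect. 4 with arbitrary covariance matrices $\Sigma_j\succ0$. Let $\alpha<1/(g+1)$ and $\gamma=\min_j\pi_j-\alpha-\varepsilon>0$. Assume that the means have mutual distances at least $80(g/\gamma)^2$ in the Mahalanobis metric of $\sum_j\pi_j\Sigma_j$. Then, in every dimension, the conclusions of Theorem 5.1 hold eventually, with $\Gamma\le48(g/\gamma)^3$.

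**Proof.** Eventually (8) holds and $b\ge\gamma n/2$ for $u=\min_j\#P_j$. Put $p=\gamma/(2g)$. Each $P_j$ contains a cell of $\mathcal T\sqcap\mathcal P$ with at least $pn$ points. By Lemma 4.1(a),(b),
$$W(\mathcal T\sqcap\mathcal P)\succeq\tfrac13p^3n\sum_j\Sigma_j\succeq\tfrac16p^3\,W(\mathcal P).$$
This bounds $\Gamma$. Since $\theta^2\le4\Gamma$, the right side of (9) is at most $6144(g/\gamma)^4$. Finally, $\Delta_{\mathcal P}$ converges to the population separation, whose square is at least $6400(g/\gamma)^4$. □

With $\varepsilon=\alpha$, the corollary admits every contamination rate below half the smallest weight.

### 5.3 Remark

Two features of Theorem 5.1(b) are unavoidable for any method.

(a) *The squared separation must be of the order of $\Gamma$.* Let $g=d=2$, $m=0$, and $t=\lfloor n/8\rfloor$. Sample from the four populations $N_{(\pm1,\pm1),\sigma^2I_2}$ with equal weights, $\sigma\le1$. Let $\mathcal P$ and $\mathcal P'$ group the populations by the first and by the second sign, respectively.

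Any $r$ points in two clusters include $n/10$ points that share both cluster and population. So Lemma 4.1(b) gives $\Gamma\le9000/\sigma^2$ eventually for both partitions, while their squared separations tend to $4/\sigma^2$. Both partitions thus have a squared separation of at least $\Gamma/3000$, and it is arbitrarily large for small $\sigma$. Yet they disagree on about half of the points under either numbering. Every assignment therefore misplaces at least $(3/16-o(1))n$ points with respect to one of them.

(b) *For $t=m$, the condition $u>2m$ cannot be relaxed.* This is the usual translation argument. Let a class have at most $2m$ points, and obtain $\widetilde D$ from $D$ by translating this class by a long, generic vector. This preserves $W(\mathcal P)$ and $\Gamma$ and does not decrease $\Delta_{\mathcal P}$. Translating only half of the class gives an $m$-modification of both data sets. No $g$ estimates can approximate all $g+1$ class means with errors below $\Delta_{\mathcal P}/2$.

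## A Appendix

### A.1 Lemma

Let $\mu_1,\dots,\mu_g\in\mathbb R^d$ have mutual distances at least $\Delta$, and let $z_1,\dots,z_p\in\mathbb R^d$ with $p\le g$. Let $a_{hj}\ge0$ satisfy $\sum_ha_{hj}\ge b>0$ for all $j$, and assume
$$E=\sum_{h,j}a_{hj}\|z_h-\mu_j\|^2<b\Delta^2/4.$$
Then $p=g$ and, after renumbering the $z_h$, we have $\sum_{h\ne j}a_{hj}\le4E/\Delta^2$.

**Proof.** For each $j$, some $z_h$ satisfies $\|z_h-\mu_j\|^2\le E/b<\Delta^2/4$. Different $j$ need different $h$. So $p=g$, and we may assume $\|z_j-\mu_j\|<\Delta/2$ for all $j$. Then $\|z_h-\mu_j\|>\Delta/2$ for $h\ne j$, and the bound follows. □

### A.2 Lemma

Let $y_1,y_2,\dots$ be i.i.d. $N_{0,I_d}$. Almost surely, the following holds for every sequence of sets $U_N\subseteq\{y_1,\dots,y_N\}$ with $\#U_N/N\to p$, where $N\to\infty$ along any subsequence.

(a) If $p=0$, then $N^{-1}\sum_{y\in U_N}\|y\|^2\to0$.

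(b) If $p>0$, then along a further subsequence $\bar x(U_N)\to a$ and $S(U_N)\to A\succ0$, where
$$\|a\|^2+\operatorname{tr}A-d-\ln\det A\le2\ln(1/p).$$
In particular, $A\succeq(p^2/e)I_d$.

**Proof.** Almost surely, the empirical measures of $y_1,\dots,y_N$ converge weakly to $N_{0,I_d}$ and have bounded fourth moments. Part (a) then follows from the Cauchy–Schwarz inequality.

In (b), the empirical measure of $U_N$ is at most $N/\#U_N$ times that of the whole sample. So a subsequence converges weakly, together with its first two moments, to a probability $\nu\le p^{-1}N_{0,I_d}$. Let $a$ and $A$ be its mean and covariance matrix. Since $\nu$ has a density, $A\succ0$.

The Kullback–Leibler divergence of $\nu$ from $N_{0,I_d}$ is at most $\ln(1/p)$. It equals
$$\tfrac12\big(d\ln2\pi+\|a\|^2+\operatorname{tr}A\big)-h(\nu),$$
where $h$ is the differential entropy. The normal distribution maximizes $h$ for given covariance, so $h(\nu)\le\frac12\ln\det(2\pi eA)$. This proves the inequality. It implies $\lambda-1-\ln\lambda\le2\ln(1/p)$ for each eigenvalue $\lambda$ of $A$, and hence $\lambda\ge p^2/e$. □
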